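# Nested Regret Parity: An O(I³) Regret Ratio for I-Class Admission Control without a Fairness Constraint

Claude

*Autonomous unpublished manuscript*

We study single-resource admission control with $I$ fare classes, at most one unit request per period, and exogenous demand with arbitrary correlation over time. Zhang, Shi, Qin and Hua gave a policy whose expected regret is at most twice that of the optimal policy when $I=2$. Their multi-class result needs a fairness constraint, and they left its removal open. We remove it. For every $I$, we give a policy whose expected regret is at most $O(I^3)$ times that of the unconstrained optimal policy. The bound has no additive term and does not depend on the fares, the horizon, the inventory or the demand process. The policy uses exact conditional expectations nested to depth $\max\{1,2I-4\}$. Nesting is unavoidable: for $I\ge3$, no policy of depth at most $I-2$ has a ratio bounded in terms of $I$ alone. For fixed $I$, a version that uses only a conditional simulator keeps the guarantee up to an additive $\delta$, at a cost polynomial in the horizon and in the highest fare divided by $\delta$.

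*Key words:* approximation algorithms; admission control; regret; correlated demand; cost balancing; nested conditional expectations

## 1. Introduction

A firm has $M$ units to sell over $T$ periods and cannot restock. Customers belong to $I$ classes with fares $r_1>\dots>r_I>0$, and each request must be accepted or refused on arrival. Forecasts of future requests change with past arrivals and outside signals. The dynamic program must therefore track the whole information history, and its size can be exponential in $T$.

The regret of a policy is the revenue it loses against a seller who knows all arrivals in advance. Zhang, Shi, Qin and Hua [13] proposed to judge a policy by its *regret ratio*, which is its expected regret divided by that of the optimal online policy. The criterion is demanding, because the optimal regret can be arbitrarily small compared with the revenue or with any fare.

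Their regret-parity policy has ratio at most 2 for two classes [13, Theorem 1]. For more classes they obtain the same factor under a fairness constraint, which also binds the benchmark: once a class has been refused, no cheaper class may be served, and once a class has been served, no dearer class may be refused [13, Theorem 2]. Removing this constraint is the first open problem in [13, §7].

### 1.1. Main Results and Contributions

First, we extend the two-class theorem to any number of classes, with no fairness constraint on either policy. The *nested regret-parity policy* has regret ratio at most

$$C_I=1+16(I-1)(4I-7)^2$$

for all fares, horizons, inventories and exogenous demand processes (Theorem 1). As in [13], the theorem assumes that conditional expectations are evaluated exactly. Ours are nested to depth $\max\{1,2I-4\}$, whereas the nesting in the dynamic program grows with $T$. For fixed $I$, polynomially many conditional simulations give the same bound plus a small additive term (Corollary 1).

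Second, we show that such nesting is necessary. For $I\ge3$, every policy of depth at most $I-2$ has unbounded regret ratio as the fares vary, even when $M=1$ (Theorem 2). This covers every policy that consults only the conditional distribution of future demand, as regret parity does. The least depth that permits a fare-independent ratio is thus $\Theta(I)$, and it is exactly 2 for three classes.

For $I=2$ our policy is regret parity itself, and we do not improve its factor 2. The new guarantees concern $I\ge3$.

The proof has two ingredients. One is an estimate, within a factor $O(I)$ in every state, of the bid prices of problems whose fares have been truncated on one side. The other is a potential function that weights higher fare gaps slightly more than lower ones, so that each balanced decision pays for its own error.

### 1.2. Relevant Literature

**Cost balancing.** Balancing two marginal costs, and splitting the periods according to which policy holds more stock, go back to Levi, Pál, Roundy and Shmoys [10]. We use the randomized form and the split of [13]. The recursion for marginal values is classical; see Derman, Lieberman and Ross [6].

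**Allocation under general correlation.** Arlotto and Gurvich [2] and Vera and Banerjee [12] bound regret by a constant under independence or concentration assumptions. Such bounds fail for general demand. With general correlation and simulator access, Cetin, Chen and Goldberg [4] obtain policies within $\varepsilon T$ of optimal for normalized online packing problems. For single stopping with payoffs in $[0,1]$, Chen and Goldberg [5] obtain additive error $O(1/k)$ from $k$ levels of nesting. AmaniHamedani et al. [1] obtain a $1-\varepsilon$ fraction of the optimal stopping reward from probability and value oracles. These guarantees do not bound the regret ratio. To our knowledge, no fare-independent bound on it was known for three or more unconstrained classes at a depth independent of $T$.

**Other related work.** Our estimates use the martingale dual of optimal stopping due to Rogers [11] and Haugh and Kogan [7]. We bound their error by a rent-or-buy argument in the style of Karlin et al. [9]. Our notion of depth follows the rank of Hoover and Keisler [8]. Bartl, Beiglböck and Pammer [3] show that processes which agree at low rank can have different optimal stopping values. Theorem 2 is a quantitative example of this kind for regret.

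### 1.3. Organization

Section 2 states the model, and §3 defines the regrets attached to single decisions. Section 4 presents and analyzes the policy. Section 5 proves the lower bound, and §6 concludes. Three short proofs are in the Appendix.

## 2. Multi-Class Problem Formulation

Let $I\ge2$. The class arriving in period $t$ is $J_t\in\{1,\dots,I+1\}$, where $I+1$ means no arrival. Put $r_{I+1}=0$ and $\Delta_k=r_k-r_{k+1}$. We assume $\Delta_k>0$, since classes with equal fares can be merged. Let $N_k[s,t]$ count the periods in $[s,t]$ whose class is at most $k$.

Information is a filtration $(\mathcal F_t)_{t=0}^T$ with $\mathcal F_0$ trivial and $J_t$ measurable with respect to $\mathcal F_t$. Its law is arbitrary and is not affected by decisions. We write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$ and $\mathcal F_{T+1}=\mathcal F_T$. A policy chooses $\alpha_t\in\{0,1\}$ from $\mathcal F_t$ and an independent random seed, with 1 meaning acceptance.

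As in [13], class 1 is served whenever stock remains. It is convenient to set $\alpha_t=1$ for every class-1 arrival and $\alpha_t=0$ when nobody arrives. The *net inventory* is then $X_1=M$, $X_{t+1}=X_t-\alpha_t$, and its negative part $X_{T+1}^-$ counts the class-1 customers who were lost. Classes $2,\dots,I$ are *discretionary*, and a feasible policy accepts them only when $X_t\ge1$. Let $\mathscr D$ be the set of periods with a discretionary arrival.

### 2.1. Dynamic Programming Formulation

We need the dynamic program for a general fare vector $g=(g_1\ge\dots\ge g_{I+1})$. For $x\in\mathbb Z$, let

$$V_T^g(x)=g_1\min\{x,0\}+g_{I+1}\max\{x,0\},\qquad V_{t-1}^g(x)=\mathbb E_{t-1}\max\{V_t^g(x),\,g_{J_t}+V_t^g(x-1)\}.$$

The revenue of a policy under $g$ is $W^g=\sum_tg_{J_t}\alpha_t+V_T^g(X_{T+1})$. For $g=r$ and a feasible policy, this is the actual revenue.

For $f:\mathbb Z\to\mathbb R$, define

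$$\mathsf M_cf(x)=\operatorname{median}\{f(x-1),\,c,\,f(x)\}.$$

This operator is increasing in $f$ and $c$, and it commutes with affine maps applied to both. If $f$ is nonincreasing, so is $\mathsf M_cf$, and

$$\mathsf M_cf(x)=\max\{f(x),c\}+\min\{f(x-1),c\}-c.\tag{1}$$

Let $m_t^g(x)=V_t^g(x)-V_t^g(x-1)$. Backward induction with (1) gives

$$m_{t-1}^g=\mathbb E_{t-1}\big[\mathsf M_{g_{J_t}}m_t^g\big].\tag{2}$$

The same induction shows that $m_t^g(x)$ is nonincreasing in $x$, lies in $[g_{I+1},g_1]$, and equals $g_1$ for $x\le0$. It is increasing in $g$, and adding a constant to $g$ adds that constant to $m^g$.

Define the *loss* of a decision by

$$\ell_t^g=\alpha_t\big(m_t^g(X_t)-g_{J_t}\big)^++(1-\alpha_t)\big(g_{J_t}-m_t^g(X_t)\big)^+.$$

It vanishes outside $\mathscr D$. Telescoping the Bellman equation gives

$$\mathbb E[W^g]=V_0^g(M)-\mathbb E\sum_t\ell_t^g.\tag{3}$$

We omit the superscript when $g=r$. The optimal policy $\pi^o$ accepts a discretionary customer exactly when $r_{J_t}\ge m_t(X_t)$.

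### 2.2. Sample Path Regret

The regret $\mathcal R(\pi)$ is the sum of the $M$ highest fares that arrive, minus the revenue of $\pi$. It splits over the fare gaps.

**Proposition 1.** *For $k=1,\dots,I$, let*

$$\Lambda_k=\min\{M,N_k[1,T]\}-\sum_{t:J_t\le k}\alpha_t+X_{T+1}^-,\qquad \mathcal R^g=\sum_{k=1}^I(g_k-g_{k+1})\Lambda_k.$$

*Then $\Lambda_k\ge0$ for every sequence of decisions, and $W^g+\mathcal R^g$ does not depend on the decisions. For a feasible policy, $\mathcal R^r=\mathcal R$.*

## 3. Regret-Based Reformulation

### 3.1. Regrets of Acceptance and Rejection

For a discretionary class $i$, let $r\vee r_i$ and $r\wedge r_i$ be the fare vectors truncated from below and from above at $r_i$. Define

$$A_{i,t}=m_t^{r\vee r_i}-r_i,\qquad B_{i,t}=r_i-m_t^{r\wedge r_i}.$$

Thus $A_{i,t}(x)$ is the cost of accepting class $i$ if every unit were guaranteed at least $r_i$. Likewise, $B_{i,t}(x)$ is the cost of rejecting it if nobody paid more than $r_i$.

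By §2.1, $A_{i,t}\in[0,r_1-r_i]$ is nonincreasing in $x$, while $B_{i,t}\in[0,r_i]$ is nondecreasing in $x$ and vanishes for $x\le0$. Equation (2) becomes

$$A_{i,t-1}=\mathbb E_{t-1}\big[\mathsf M_{(r_{J_t}-r_i)^+}A_{i,t}\big],\qquad B_{i,t-1}=\mathbb E_{t-1}\big[\mathsf M_{(r_i-r_{J_t})^+}B_{i,t}\big].\tag{4}$$

Monotonicity in the fares gives, for all discretionary $j,k$ and for $2\le i<I$,

$$r_k-B_{k,t}\le m_t\le r_j+A_{j,t},\tag{5}$$

$$B_{i+1,t}\le B_{i,t}\le B_{i+1,t}+\Delta_i.\tag{6}$$

**Proposition 2.** *Every feasible policy $\pi$ satisfies*

$$\mathbb E\sum_{t\in\mathscr D}\big[\alpha_tA_{J_t,t}(X_t)+(1-\alpha_t)B_{J_t,t}(X_t)\big]\le(I-1)\,\mathbb E[\mathcal R(\pi)].$$

### 3.2. Symmetry between the Two Regrets

The *mirror instance* has the same filtration, with

$$J'_t=I+2-J_t,\quad r'_j=r_1-r_{I+2-j},\quad\alpha'_t=1-\alpha_t,\quad X'_t=T-t+1-X_t.$$

Then $X'_{t+1}=X'_t-\alpha'_t$. Write $x'=T-t+1-x$ and $g'_j=r_1-g_{I+2-j}$. Induction on (2) shows that the mirror marginal value for $g'$ at $(t,x')$ is $r_1-m_t^g(x)$. In particular,

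$$B'_{I+2-i,t}(x')=A_{i,t}(x),\qquad A'_{I+2-i,t}(x')=B_{i,t}(x),\qquad\ell'_t=\ell_t.\tag{7}$$

Lemmas 1–4 below use neither feasibility nor the sign of the initial inventory, so they also apply to the mirror instance.

### 3.3. Performance Measure and Depth

The regret ratio of $\pi$ is $\mathbb E[\mathcal R(\pi)]/\mathbb E[\mathcal R(\pi^o)]$. We measure the forecasting that a policy requires as follows.

**Definition 1.** A *formula of depth 0* is a function of $(J_1,\dots,J_T)$. A *formula of depth $d$* is a bounded Borel function of finitely many formulas $\varphi$ of depth $d-1$ and their conditional expectations $\mathbb E_s\varphi$. A *policy has depth $d\ge1$* if $\alpha_t$ is a Borel function of $J_1,\dots,J_t$, the seed, and finitely many values $\mathbb E_s\varphi$ with $s\le t$ and $\varphi$ of depth $d-1$. All these functions may depend on $T$, $M$ and the fares, but not on the law of the information process.

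Depth 1 gives access to the full conditional distribution of future arrivals. Depth 2 also allows forecasts of future forecasts. Depth $d$ corresponds to $d$ levels of nested simulation.

## 4. Approximation Algorithm: Nested Regret-Parity Policy

Throughout this section, $\rho=4I-7$.

### 4.1. Policy Description

Computing $A$ and $B$ from (4) would require a full dynamic program. We instead estimate them one class at a time. For $t=1,\dots,T+1$, start with

$$\beta_{I,t}(x)=r_I\,\mathbb P\big(N_I[t,T]<x\mid\mathcal F_t\big).$$

For $i=I-1,\dots,2$, fix $(t,x)$ and follow the path that accepts exactly the classes $1,\dots,i$. For $s=t,\dots,T+1$, put

$$x_s=x-N_i[t,s-1],\qquad y_s=\max_{z\le x_s}\beta_{i+1,s}(z),\qquad\Gamma_s=\sum_{v=t}^{s-1}\big(\mathbb E_vy_{v+1}-y_v\big).$$

Let $c_s=(\Delta_i-y_s)^+$ for $s\le T$, and $c_{T+1}=\Delta_i\mathbb 1(x_{T+1}\ge1)$. Define

$$Z=\min_{t\le s\le T+1}(\Gamma_s+c_s),\qquad\beta_{i,t}(x)=\mathbb E_t[y_t+Z].\tag{8}$$

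One may read $\Gamma_s$ as the rent paid for continuing to refuse cheaper customers, and $\Delta_i$ as the price of giving in. The proof of Lemma 1 shows that $\beta_{i,t}(z)=0$ for $z\le0$, so each maximum has finitely many relevant terms.

Our estimate of $B_{i,t}$ is $\hat B_{i,t}(x)=\mathbb E_t\beta_{i,t+1}(x)$. The estimate $\hat A_{i,t}$ comes from the same construction in the mirror instance, through (7). Form the bid-price bounds

$$\overline m_t=\min_{2\le j\le I}\big(r_j+4\rho\hat A_{j,t}\big),\qquad\underline m_t=\max_{2\le j\le I}\big(r_j-4\rho\hat B_{j,t}\big).$$

**The policy $\tilde\pi$.** When a discretionary customer of class $i$ arrives in period $t$, compute

$$a_t=\big(\overline m_t(X_t)-r_i\big)^+,\qquad b_t=\big(r_i-\underline m_t(X_t)\big)^+.$$

Accept with the probability $\theta_t$ that solves

$$\theta_ta_t=(1-\theta_t)b_t,\tag{9}$$

taking $\theta_t=0$ if $b_t=0$.

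The policy is feasible, since $X_t\le0$ gives $\underline m_t(X_t)=r_2$ and hence $b_t=0$. For $I=2$ the estimates are exact, and (9) is the rule of [13].

To count the depth, note that $\beta_I$ and $\hat B_I$ have depth 1. For $i=I-1$ we have $y_s=\beta_{I,s}(x_s)$, so $\mathbb E_vy_{v+1}$ has depth 1 by the tower property. Hence $\beta_{I-1}$ and $\hat B_{I-1}$ have depth 2. Each further class adds one level for $\Gamma$ and one for (8). The expectation defining $\hat B$ merges with the one in (8). Thus $\tilde\pi$ has depth $\max\{1,2I-4\}$.

### 4.2. Performance Analysis

We first show that the estimation factor grows only additively with each class.

**Lemma 1.** *For all discretionary $i$ and all $t,x$, we have $\hat B_{i,t}\le B_{i,t}\le\rho\hat B_{i,t}$ and $\hat A_{i,t}\le A_{i,t}\le\rho\hat A_{i,t}$.*

*Proof.* By (7) it suffices to treat $B$. Let $\tilde B_{i,t}=\mathsf M_{(r_i-r_{J_t})^+}B_{i,t}$ for $t\le T$, and $\tilde B_{i,T+1}(x)=r_i\mathbb 1(x\ge1)$. Then $B_{i,t}=\mathbb E_t\tilde B_{i,t+1}$. The functions $\tilde B$ are nondecreasing in $x$, vanish for $x\le0$, and satisfy (6).

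Let $K_i=4(I-i)+1\le\rho$. We prove by downward induction on $i$ that

- (i) $0\le\beta_{i,t}\le\tilde B_{i,t}\le K_i\beta_{i,t}$, and $\beta_{i,T+1}=\tilde B_{i,T+1}$;
- (ii) $\beta_{i,t}(x)\le\mathbb E_t\,\beta_{i,t+1}\big(x-\mathbb 1(J_t\le i)\big)$ for $t\le T$.

The lemma follows by taking conditional expectations in (i).

For $i=I$, the operator in (4) shifts $x$ by one at each arrival and is the identity otherwise. So $\beta_I=\tilde B_I$, and both claims hold.

Let $i<I$ and fix $(t,x)$. Write $K=K_{i+1}$, $\Delta=\Delta_i$ and $Y_s=\tilde B_{i,s}(x_s)$. By (6) and claim (i) for $i+1$,

$$0\le y_s\le Y_s\le Ky_s+\Delta,\qquad Y_{T+1}=y_{T+1}+c_{T+1}.\tag{10}$$

The last equality gives the terminal identity in (i).

If $J_s\le i$, then $Y_s=B_{i,s}(x_s-1)=\mathbb E_sY_{s+1}$. If $J_s>i$, then $\mathbb E_sY_{s+1}=B_{i,s}(x_s)$ and

$$Y_s=\min\big\{B_{i,s}(x_s),\ \max\{r_i-r_{J_s},\,B_{i,s}(x_s-1)\}\big\}.$$

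In both cases,

$$\min\{\mathbb E_sY_{s+1},\Delta\}\le Y_s\le\mathbb E_sY_{s+1}.\tag{11}$$

*Claim (ii).* If $z\le x_s$, then $z-\mathbb 1(J_s\le i+1)\le x_{s+1}$. So claim (ii) for $i+1$ makes $y$ a submartingale. Hence $\Gamma$ is predictable and nondecreasing, $Z\ge0$, and $y-\Gamma$ is a martingale. Let $Z'$ be the minimum in (8) started from $(t+1,x_{t+1})$. Dropping the term $s=t$ gives $Z\le\Gamma_{t+1}+Z'$. Therefore $\mathbb E_t[y_t+Z]\le\mathbb E_t[y_{t+1}+Z']$, which is (ii).

*The bound $\beta_i\le\tilde B_i$.* Let $\sigma$ be the first $s\in[t,T]$ with $Y_s<\mathbb E_sY_{s+1}$, or $T+1$ if there is none. Then $Y_t=\mathbb E_tY_\sigma$. If $\sigma\le T$, then (10) and (11) give $Y_\sigma\ge\max\{y_\sigma,\Delta\}=y_\sigma+c_\sigma$. At $T+1$ we have $Y_\sigma=y_\sigma+c_\sigma$. By optional stopping,

$$Y_t\ge\mathbb E_t[y_\sigma+c_\sigma]=y_t+\mathbb E_t[\Gamma_\sigma+c_\sigma]\ge\beta_{i,t}(x).$$

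*The bound $\tilde B_i\le K_i\beta_i$.* Let $\tau$ be the first $s\in[t,T]$ with $y_s\ge\Delta/2$ or $\Gamma_{s+1}\ge\Delta/2$, or $T+1$ if there is none. This is a stopping time, and $\Gamma_\tau<\Delta/2$. We have $c_s>\Delta/2$ for $s<\tau$ and $\Gamma_s\ge\Gamma_\tau$ for $s\ge\tau$. Hence $Z\ge\Gamma_\tau$.

Next, $Y_\tau\le(K+2)y_\tau+2Z$. This follows from (10) in each of four cases:

- If $\tau\le T$ and $y_\tau\ge\Delta/2$, then $\Delta\le2y_\tau$.
- If $\tau\le T$ and $y_\tau<\Delta/2$, then $c_s>\Delta/2$ for $s\le\tau$ and $\Gamma_s\ge\Delta/2$ for $s>\tau$. So $\Delta\le2Z$.
- If $\tau=T+1$ and $x_{T+1}\ge1$, then every $c_s$ exceeds $\Delta/2$. So $\Delta\le2Z$.
- If $\tau=T+1$ and $x_{T+1}\le0$, then $Y_\tau=0$.

Since $Y$ is a submartingale by (11),

$$Y_t\le\mathbb E_tY_\tau\le(K+2)\big(y_t+\mathbb E_t\Gamma_\tau\big)+2\,\mathbb E_tZ\le(K+4)\,\beta_{i,t}(x).$$

As $K+4=K_i$, the induction is complete. **Q.E.D.**

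Lemma 1 and (5) give

$$4A\le4\rho\hat A\le4\rho A,\qquad4B\le4\rho\hat B\le4\rho B,\qquad\underline m_t\le m_t\le\overline m_t.\tag{12}$$

We now build the potential, which is used only in the analysis. Give gap $k\in\{1,\dots,I\}$ the weight

$$\lambda_k=1+\frac{I-k}{I-1}\in[1,2].$$

Define tilted fares $\psi_i=\sum_{k=i}^I\lambda_k\Delta_k$ for $2\le i\le I$, and put $\psi_1=+\infty$ and $\psi_{I+1}=-\infty$. The weights decrease in $k$, so for discretionary $i,j$,

$$\psi_j-\psi_i\ge\lambda\,(r_j-r_i)\qquad\text{for both }\lambda=\lambda_{i-1}\text{ and }\lambda=\lambda_i.\tag{13}$$

Define

$$U_t=\min_{2\le j\le I}\big(\psi_j+8\rho A_{j,t}\big),\qquad L_t=\max_{2\le j\le I}\big(\psi_j-4B_{j,t}\big),\qquad w_t=U_t-L_t.$$

Both $U_t$ and $L_t$ are nonincreasing in $x$. Let $w_t^\uparrow(x)$ and $w_t^\downarrow(x)$ be the lengths of the parts of $[L_t(x),U_t(x)]$ above and below $\psi_{J_t}$.

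**Lemma 2.** *We have $w_t\ge(\overline m_t-\underline m_t)/(2\rho)\ge0$, and*

$$w_{t-1}(x)\ge\mathbb E_{t-1}\big[w_t^\uparrow(x)+w_t^\downarrow(x-1)\big].\tag{14}$$

*Proof.* Fix $(t,x)$, and let $j$ and $k$ attain $U$ and $L$. If $r_j\ge r_k$, then $\psi_j-\psi_k\ge r_j-r_k$. Otherwise (5) gives $\psi_k-\psi_j\le2(r_k-r_j)\le2(A_j+B_k)$. In both cases,

$$w\ge(r_j-r_k)^++2A_j+2B_k.$$

By (12), $0\le\overline m-\underline m\le r_j-r_k+4\rho(A_j+B_k)\le2\rho w$.

For (14), suppose first that $J_t=i$ is discretionary. For every discretionary $j$ we have $\psi_j+8\rho(r_i-r_j)^+\ge\psi_i$. The monotonicity and affine invariance of the median then give

$$\psi_j+8\rho\,\mathsf M_{(r_{J_t}-r_j)^+}A_{j,t}\ge\mathsf M_{\psi_{J_t}}U_t.$$

This also holds for $J_t=1$, when both operators are shifts, and for $J_t=I+1$, when both are the identity. Take conditional expectations, use (4), and minimize over $j$ to get $U_{t-1}\ge\mathbb E_{t-1}\mathsf M_{\psi_{J_t}}U_t$.

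In the same way, $\psi_j-4(r_j-r_i)^+\le\psi_i$ gives $L_{t-1}\le\mathbb E_{t-1}\mathsf M_{\psi_{J_t}}L_t$. Finally,

$$\mathsf M_{\psi_{J_t}}U_t(x)-\mathsf M_{\psi_{J_t}}L_t(x)=w_t^\uparrow(x)+w_t^\downarrow(x-1),$$

by (1) when $\psi_{J_t}$ is finite and directly otherwise. **Q.E.D.**

The next two lemmas hold for any policy, with inventories $X_t$, decisions $\alpha_t$ and acceptance probabilities $\theta_t$. Write $X_t^o$ and $\alpha_t^o$ for those of $\pi^o$. Following [13], split the periods into

$$\mathscr T_a=\{t:X_t>X_t^o-\alpha_t^o\},\qquad\mathscr T_b=\{t:X_t\le X_t^o-\alpha_t^o\}.$$

Membership is known before $\alpha_t$ is drawn, and the mirror map exchanges the two sets. Define

$$D_t(x,\alpha)=\alpha\,w_t^\uparrow(x)-(1-\alpha)\,w_t^\downarrow(x).$$

For $t\notin\mathscr D$, this is zero at the prescribed decision.

**Lemma 3.** *We have*

$$\mathbb E\sum_{t\in\mathscr T_a}D_t(X_t,\alpha_t)\le8\rho\,\mathbb E\sum_{t\in\mathscr D}\alpha_t^oA_{J_t,t}(X_t^o).$$

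*Proof.* Let

$$\Phi_t=\sum_{X_{t+1}^o<z\le X_{t+1}}w_t(z),\qquad\Psi_t=\sum_{X_t^o<z\le X_t}\big[w_t^\uparrow(z)+w_t^\downarrow(z-1)\big].$$

Then $\Phi_0=0$ and $\Phi_T\ge0$. The inventories $X_t$ and $X_t^o$ depend only on $\mathcal F_{t-1}$ and the seed, so (14) gives $\mathbb E\Psi_t\le\mathbb E\Phi_{t-1}$.

If $t\in\mathscr T_b$, both sums are empty. If $t\in\mathscr T_a$, then $X_t\ge X_t^o$ and $X_{t+1}\ge X_{t+1}^o$. With $S=\sum_{X_t^o<z\le X_t}w_t(z)$, we then have

$$\Psi_t=S-w_t^\downarrow(X_t)+w_t^\downarrow(X_t^o),\qquad\Phi_t=S-\alpha_tw_t(X_t)+\alpha_t^ow_t(X_t^o).$$

Hence $\Psi_t-\Phi_t=\mathbb 1(t\in\mathscr T_a)\,[D_t(X_t,\alpha_t)-D_t(X_t^o,\alpha_t^o)]$. Summing expectations gives

$$\mathbb E\sum_{t\in\mathscr T_a}D_t(X_t,\alpha_t)\le\mathbb E\sum_{t\in\mathscr T_a}D_t(X_t^o,\alpha_t^o).$$

For a discretionary arrival of class $i$, we have $D_t(x,0)\le0$ and $D_t(x,1)\le(U_t(x)-\psi_i)^+\le8\rho A_{i,t}(x)$. **Q.E.D.**

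The tilt now lets us charge the loss of a balanced decision to $D_t$. For $t\in\mathscr D$, define the *imbalance* $\varepsilon_t=|\theta_ta_t-(1-\theta_t)b_t|$. It is zero for $\tilde\pi$.

**Lemma 4.** *Let $t\in\mathscr D$, and let $\bar\ell_t$ and $\bar D_t$ be the averages of $\ell_t$ and $D_t(X_t,\alpha_t)$ over the draw of $\alpha_t$. Then*

$$\bar\ell_t\le2\rho\,\bar D_t+(4\rho+1)\varepsilon_t.$$

*Proof.* Let $J_t=i$, and suppress $t$ and $X_t$. Since $\underline m\le m\le\overline m$,

$$\bar\ell=\theta(m-r_i)^++(1-\theta)(r_i-m)^+\le\max\{\theta a,(1-\theta)b\}\le\theta a+\varepsilon.$$

Comparing the minima and maxima term by term, (12) and (13) give

$$U-\psi_i\ge\lambda_{i-1}(\overline m-r_i),\qquad L-\psi_i\ge\lambda_i(\underline m-r_i).$$

*Case 1: $L\le\psi_i$.* Here $w^\uparrow=(U-\psi_i)^+\ge\lambda_{i-1}a$ and $w^\downarrow\le\psi_i-L\le\lambda_ib$. Therefore

$$\bar D\ge\lambda_{i-1}\theta a-\lambda_i(1-\theta)b\ge\frac{\theta a}{I-1}-2\varepsilon.$$

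Since $I-1\le2\rho$, we obtain $\theta a\le2\rho\bar D+4\rho\varepsilon$, as required.

*Case 2: $L>\psi_i$.* Here $w^\downarrow=0$, so Lemma 2 gives $2\rho\bar D=2\rho\theta w\ge\theta(\overline m-\underline m)\ge0$. If $\underline m\le r_i$, then $a\le\overline m-\underline m$, and so $\bar\ell\le2\rho\bar D+\varepsilon$. If $\underline m>r_i$, then $b=0$, and so $\bar\ell\le\theta a=\varepsilon$. **Q.E.D.**

These lemmas yield the main result.

**Theorem 1.** *Consider the model of §2 with $I\ge2$ classes, any fares, any $T$ and $M$, and any exogenous information process. The nested regret-parity policy, computed with exact conditional expectations, has depth $\max\{1,2I-4\}$ and satisfies*

$$\mathbb E[\mathcal R(\tilde\pi)]\le C_I\,\mathbb E[\mathcal R(\pi^o)],\qquad C_I=1+16(I-1)(4I-7)^2.$$

*Neither policy is subject to a fairness constraint.*

*Proof.* Let $\pi$ be any feasible policy. Lemmas 3 and 4 give

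$$\mathbb E\sum_{t\in\mathscr T_a}\ell_t\le16\rho^2\,\mathbb E\sum_{t\in\mathscr D}\alpha_t^oA_{J_t,t}(X_t^o)+(4\rho+1)\,\mathbb E\sum_{t\in\mathscr T_a\cap\mathscr D}\varepsilon_t.$$

The mirror map exchanges $a_t$ with $b_t$ and $\theta_t$ with $1-\theta_t$, and it preserves $\ell_t$ and $\varepsilon_t$. So the same inequality holds on $\mathscr T_b$, with $(1-\alpha_t^o)B$ in place of $\alpha_t^oA$.

By (3), $\mathbb E\sum_t\ell_t=\mathbb E[\mathcal R(\pi)]-\mathbb E[\mathcal R(\pi^o)]$. Adding the two inequalities and applying Proposition 2 to $\pi^o$ gives

$$\mathbb E[\mathcal R(\pi)]\le\big(1+16(I-1)\rho^2\big)\,\mathbb E[\mathcal R(\pi^o)]+(4\rho+1)\,\mathbb E\sum_{t\in\mathscr D}\varepsilon_t.\tag{15}$$

For $\tilde\pi$, the last term is zero by (9). **Q.E.D.**

Inequality (15) also controls simulation error. A *conditional simulator* takes an information history and returns an independent continuation drawn from its conditional law.

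**Corollary 1.** *Fix $I$ and suppose that a conditional simulator is available. For every $\delta\in(0,r_1]$, there is a feasible policy with expected regret at most $C_I\,\mathbb E[\mathcal R(\pi^o)]+\delta$. Its number of simulator calls and arithmetic operations is polynomial in $T$ and $r_1/\delta$, with a degree that depends on $I$.*

## 5. A Lower Bound on the Depth

The hard instances come in pairs with the same law of arrivals. They differ only in when information is released.

Fix $I\ge3$ and $\eta\in(0,1)$, and let $M=1$ and $T=I$. For $t=1,\dots,I$, put

$$p_t=\eta^{2^{t-1}},\qquad q_t=\eta^{2^{I-1}-2^{t-1}}.$$

Then $q_I=1$, $q_t=p_tq_{t+1}$ for $t<I$, and $p_tq_t=\eta q_1$. The fares are $r_1=1$ and $r_{t+1}=1-q_t$. In each period $t<I$, a customer of class $t+1$ arrives. In period $I$, either a class-1 customer or nobody arrives, and we call this outcome $S_I$.

In period $t<I$, the firm sees a signal $S_t\in\{\text{bad},\text{good},\text{mixed}\}$ before deciding. The sequence $(S_t)$ is a Markov chain with the following transitions.

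- For $t\le I-2$, bad is followed by mixed. Good is followed by bad with probability $p_{t+1}$, and by good otherwise.
- For $t=I-1$, bad is followed by no arrival, and good by a class-1 arrival.
- For every $t$, the transition law from mixed is $p_t$ times the law from bad plus $1-p_t$ times the law from good.

The *bad instance* starts from $S_1=\text{bad}$, and the *good instance* from $S_1=\text{good}$.

**Lemma 5.** *A policy of depth at most $I-2$ accepts the first customer with the same probability in both instances.*

*Proof.* For $t\le I-2$, the law of $S_{t+2}$ given $S_t$ is the transition law from mixed at time $t+1$, whatever the value of $S_t$.

Let $\varphi$ be a function of $(S_k,\dots,S_I)$ with $k\ge3$. For $s\le k-2$, it follows that $\mathbb E_s\varphi$ is a constant common to both instances. For $s\ge k-1$, the Markov property makes $\mathbb E_s\varphi$ a common function of $(S_{k-1},\dots,S_s)$.

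Formulas of depth 0 are functions of $S_I$. By induction, a formula of depth $d\le I-3$ is the same function of $(S_{I-d},\dots,S_I)$ in both instances. Its conditional expectations at times 0 and 1 are therefore common constants. Apart from $J_1=2$ and the seed, these are the only inputs to the first decision. **Q.E.D.**

**Theorem 2.** *Let $I\ge3$ and $\eta\in(0,1)$. Every policy of depth at most $I-2$ has regret ratio at least*

$$\frac{1-\eta}{(I-1)\eta}$$

*on one of the two instances above. Hence no such policy has a ratio bounded in terms of $I$ alone.*

*Proof.* Call $1$ minus the revenue the *shortfall*. Selling in period $t<I$ gives shortfall $q_t$. The clairvoyant shortfall is $q_1$ if nobody arrives in period $I$, and zero otherwise. In both instances that event has probability $p_{I-1}\in(0,\eta]$. The clairvoyant sells in period 1 exactly on this event, so the optimal expected regret is positive.

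Let $v_t(s)$ be the least expected shortfall when the unit is still held after period $t$ and $S_t=s$. Then $v_{I-1}(\text{bad})=q_I$ and $v_{I-1}(\text{good})=0$. For $2\le t\le I-1$,

$$v_t(\text{mixed})\ge p_tv_t(\text{bad}),\qquad v_{t-1}(\text{bad})=\min\{q_t,v_t(\text{mixed})\},\qquad v_{t-1}(\text{good})\le p_tq_t+v_t(\text{good}).$$

Backward induction gives $v_1(\text{bad})=q_2=q_1/\eta$ and $v_1(\text{good})\le(I-2)\eta q_1$.

Let $\theta$ be the common acceptance probability from Lemma 5. In the good instance, the optimal expected regret is at most $(I-2)\eta q_1$, while the policy's is at least $\theta(1-\eta)q_1$. In the bad instance, the optimal expected regret is at most $q_1$, while the policy's is at least $(1-\theta)(q_1/\eta-q_1)$. The larger of the two ratios is at least

$$\frac{1-\eta}{\eta}\max\Big\{\frac{\theta}{I-2},\,1-\theta\Big\}\ge\frac{1-\eta}{(I-1)\eta}.$$

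This tends to infinity as $\eta\to0$. **Q.E.D.**

## 6. Conclusion

A bounded regret ratio for multi-class admission control does not require fairness. A bound that is uniform in the fares does require nested forecasts, and a depth linear in the number of classes is both necessary and sufficient.

Two questions remain. (a) The constant $C_I$ is large and has not been optimized. We do not know whether a ratio independent of $I$ is possible at a depth that depends only on $I$. (b) For $I\ge4$, the least depth that gives a fare-independent ratio lies between $I-1$ and $2I-4$, and we have not determined it.

## Appendix: Omitted Technical Proofs

*Proof of Proposition 1.* Let $n_k=\sum_{t:J_t\le k}\alpha_t$. We have $V_T^g(x)=g_{I+1}x-(g_1-g_{I+1})x^-$ and $n_I+X_{T+1}=M$. Summation by parts gives

$$W^g=g_{I+1}M+\sum_{k=1}^I(g_k-g_{k+1})\big(n_k-X_{T+1}^-\big).$$

Since $n_k\le N_k[1,T]$ and $X_{T+1}^-=(n_I-M)^+\ge n_k-M$, we have $\Lambda_k\ge0$. Moreover,

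$$W^g+\mathcal R^g=g_{I+1}M+\sum_{k=1}^I(g_k-g_{k+1})\min\{M,N_k[1,T]\},$$

which does not depend on the decisions. For $g=r$, it is the sum of the $M$ highest fares that arrive. **Q.E.D.**

*Proof of Proposition 2.* For any $g$, compare $\pi$ with a policy that has $\ell_t^g=0$ in every period. By Proposition 1 and (3), the difference of their values of $\mathbb E[\mathcal R^g]$ is the expected total loss of $\pi$. Since $\mathcal R^g\ge0$, this gives $\mathbb E[\mathcal R^g(\pi)]\ge\mathbb E\sum_t\ell_t^g$.

Fix a discretionary class $i$. The gaps of $r\vee r_i$ and $r\wedge r_i$ add up to those of $r$, so $\mathcal R=\mathcal R^{r\vee r_i}+\mathcal R^{r\wedge r_i}$. When $J_t=i$, the two losses are $\alpha_tA_{i,t}(X_t)$ and $(1-\alpha_t)B_{i,t}(X_t)$. Dropping the nonnegative losses in other periods gives

$$\mathbb E[\mathcal R(\pi)]\ge\mathbb E\sum_{t:J_t=i}\big[\alpha_tA_{i,t}(X_t)+(1-\alpha_t)B_{i,t}(X_t)\big].$$

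Sum over the $I-1$ discretionary classes. **Q.E.D.**

*Proof of Corollary 1.* We may assume $M\le T$, since otherwise accepting everyone has zero regret.

Every conditional expectation in §4.1 has an integrand in $[0,r_1]$. For (8), this follows from $y_t\le r_{i+1}$ and $0\le Z\le c_t\le\Delta_i$. Given the arrivals, each integrand depends on $O(T^2)$ inner conditional expectations. It is $O(T)$-Lipschitz in them for the maximum norm, because it is built from maxima, minima and sums of $O(T)$ terms. There are at most $2I$ levels.

Estimate each expectation from $n$ independent continuations. On each continuation, evaluate the integrand using fresh recursive estimates and truncate it to $[0,r_1]$; then average. The mean absolute error $e_d$ at level $d$, uniformly over histories, satisfies $e_0=0$ and

$$e_d\le O(T^3)\,e_{d-1}+r_1/\sqrt n.$$

So each $\hat A$ and $\hat B$ is estimated with mean absolute error at most $(O(T^3))^{2I}r_1/\sqrt n$, at a cost of $(nT)^{O(I)}$.

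Refuse discretionary customers when $X_t\le0$, which has zero imbalance. Otherwise solve (9) with the estimated values of $a_t$ and $b_t$. The imbalance is at most the sum of their errors, and hence at most $4\rho$ times the total error in the $2(I-1)$ estimates. For fixed $I$, a value of $n$ polynomial in $T$ and $r_1/\delta$ therefore makes the last term of (15) at most $\delta$. **Q.E.D.**
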